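# A Tight Doubly Logarithmic Throughput Ratio for Oblivious Routing of Independent No-Bottleneck Demands in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Kleinberg, Leighton and Räcke examined two ways around the logarithmic lower bound for oblivious routing in undirected graphs. One is to draw the demands independently from known distributions. The other is to measure throughput in place of congestion. They showed that each change alone leaves a ratio of $\Omega(\log n/\log\log n)$.

We show that the two changes together give an exponential improvement, provided that no demand exceeds the smallest edge capacity. Every undirected graph then has an oblivious routing scheme whose expected throughput is within a factor $O(\log\log n/\log\log\log n)$ of the expected optimum. The scheme is computed in polynomial time from the mean demands, and admission control can be done online. The ratio is tight, even if a central controller may drop traffic path by path.

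Neither hypothesis on the demands can be omitted, even with such a controller. For adversarial demands we prove a lower bound of $\Omega(\log n/\log\log n)$, which answers the source-routed form of a question of those authors. For independent demands of unrestricted size we prove a lower bound of $(\log n)^{\Omega(1)}$.

## 1 Introduction

An oblivious routing scheme fixes a flow for each pair of nodes without seeing the traffic of any other pair. In undirected graphs this restriction costs a factor $\Theta(\log n)$ in worst-case congestion [17]. Is the logarithm a property of oblivious routing, or only of the way in which it is evaluated?

Hajiaghayi, Kleinberg, Leighton and Räcke [13] tested two milder evaluations. For congestion under independent random demands, they proved a lower bound of $\Omega(\log n/\log\log n)$. For throughput under adversarial demands, where part of the traffic may be refused, they proved the same bound. They asked whether the second bound survives when source-routed packets can be dropped selectively.

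This paper treats the remaining combination, throughput under independent demands. The obvious scheme follows an optimal flow for the mean demand. It can overload an edge by a factor $K$ with probability $K^{-\Theta(K)}$. A path may have polynomially many edges, so a union bound along even one path requires $K=\Theta(\log n/\log\log n)$. We reroute the mean demand, at constant congestion, so that a typical path has only polylogarithmically many chances to be blocked.

**1.1 Related Work.** Räcke [16] gave the first polylogarithmic bound for oblivious routing in general undirected graphs, and later the optimal bound $O(\log n)$ [17]. By scaling, the latter also bounds the throughput ratio. The random demand model is due to Hajiaghayi, Kim, Leighton and Räcke [11]. For independent demands no larger than the capacities, the Chernoff argument of Raghavan and Thompson [18] gives a throughput ratio of $O(\log n/\log\log n)$. We know of no better earlier bound.

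Awerbuch, Azar and Plotkin [3] obtain a logarithmic throughput ratio online, with adaptive paths and demands that are a logarithmic factor below the capacities. The lower bounds of [12] for adaptive use of fixed paths concern congestion.

Our upper bound borrows three ideas.

- The passage from edge lengths to congestion is Räcke's [17].
- Grouping terminals along a spanning tree follows Chekuri, Khanna and Shepherd [5].
- Lemma 2.1 adapts the doubly exponential clustering of Elkin and Peleg [7] and Thorup and Zwick [19], in the constant-stretch regime of [4, 6]. Nets are used to control total weight in [9].

The flow emulators of Haeupler et al. [10] also route flows in few virtual steps. They serve all demands at once, but lose a factor $n^{\epsilon}$ in congestion.

In our lower bounds, high girth forces traffic onto prescribed paths, as in [13] and in the hardness results [1, 2]. The latter also exploit rare overloads along long paths.

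**1.2 Our Results.** Suppose that the demands are independent and satisfy the *no-bottleneck assumption*: none exceeds the smallest capacity. In Section 2 we give a scheme with ratio $O(\log\log n/\log\log\log n)$ between expected optimum and expected throughput. It refuses traffic only at the sources, which is the original throughput model of [13]. For arbitrary capacities and independent demands, the same ratio holds against an optimum that sends each demand only over edges large enough to hold it.

In Section 3 we prove a matching lower bound that allows individual paths to be dropped. We also show that, under the same assumptions, the congestion ratio is still $(\log n)^{\Omega(1)}$.

Sections 4 and 5 remove one assumption each, still allowing paths to be dropped. Without independence the ratio is $\Omega(\log n/\log\log n)$. This answers the last question of [13] for source-routed packets. The formal definition in [13] also lets the controller splice paths, and for it we obtain the bound when the flows have polylogarithmic average length. Without the no-bottleneck assumption the ratio is $\Omega(\log^{1/35}n)$.

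**1.3 Basic Definitions.** The network is a connected simple undirected graph $G=(V,E)$ with at most $n$ nodes and capacities $c(e)>0$. We take $n$ sufficiently large, and $\log$ has base 2. A commodity $i\in I$ is a pair $(s_i,t_i)$ of nodes, so $|I|\le n^2$.

A demand vector $D$ is *feasible* if it can be routed fractionally within the capacities. Put $|D|=\sum_iD_i$, and let $\mathrm{OPT}(D)$ be the maximum of $|D'|$ over feasible $D'\le D$. This function is concave, so $\mathbf E\,\mathrm{OPT}(D)\le \mathrm{OPT}(\mathbf ED)$.

An *oblivious routing scheme* $f$ gives each commodity a distribution $f_i$ on simple $s_i$–$t_i$ paths, which we regard as a unit flow. Its value on edge $e$ is $f_i(e)$. As in [11, 13], $f_i$ may depend on the demand distribution and on $D_i$. We use two measures of throughput.

- With *source admission*, $\mathrm{Thr}_f(D)$ is the maximum of $|D'|$ over $0\le D'\le D$ such that $\sum_iD'_if_i(e)\le c(e)$ for all $e$.
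- With *path dropping*, $\widehat{\mathrm{Thr}}_f(D)$ is the maximum value of a flow within the capacities that sends at most $D_if_i(P)$ along each path $P$ of each commodity $i$.

Clearly $\mathrm{Thr}_f\le\widehat{\mathrm{Thr}}_f\le\mathrm{OPT}$. The *weight* of a length function $\ell\ge0$ is $\sum_ec(e)\ell(e)$. It bounds the total flow on paths of length at least 1, so

$$\widehat{\mathrm{Thr}}_f(D)\le\sum_ec(e)\ell(e)+\sum_iD_i\Pr_{P\sim f_i}[\ell(P)<1].\tag{1.1}$$

We use the Chernoff bound in the following form. If $Z$ is a sum of independent variables in $[0,b]$ and $\mathbf EZ\le\nu$, then

$$\Pr[Z\ge t\nu]\le(3/t)^{t\nu/b}\qquad(t\ge3).\tag{1.2}$$

For $d\ge3$ there are $d$-regular graphs of girth greater than $\gamma$ on $d^{O(\gamma)}$ nodes [8]. Take $d=ab$ with $a,b\ge2$, pass to the bipartite double cover, and split nodes. This gives an *$(a,b,\gamma)$-graph*: a bipartite graph on $(ab)^{O(\gamma)}$ nodes with left degrees $a$, right degrees $b$ and girth greater than $\gamma$. We may take it to be connected.

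## 2 The upper bound for independent demands

An *online admission rule* sees the demands one at a time and decides at once how much of each to admit.

**THEOREM 2.1.** *Suppose that $c(e)\ge1$ for all $e$ and that the demands $D_i\in[0,1]$ are independent. From $G$ and $\mathbf ED$ one can compute in polynomial time an oblivious routing scheme $f$ and an online admission rule such that, for every arrival order:*

1. *the admitted demands, routed by $f$, always have congestion $O(\log\log n/\log\log\log n)$;*
2. *their expected sum is at least $(1-1/\log n)\,\mathrm{OPT}(\mathbf ED)$.*

*Scaling the admitted amounts down therefore gives*
$$\mathbf E\,\mathrm{Thr}_f(D)=\Omega\Big(\frac{\log\log\log n}{\log\log n}\Big)\cdot\mathrm{OPT}(\mathbf ED).$$

We first prove a statement about distances and then turn it into one about capacities. Under given edge lengths, $d$ denotes shortest-path distance, and a pair of nodes $ab$ has length $d(a,b)$.

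**LEMMA 2.1.** *Let the edges of $G$ have positive lengths of total at most $N$, where $N\ge4$. One can compute in polynomial time a map $\pi:V\to V$ with $d(v,\pi(v))\le2$, and a set $H$ of node pairs of total length $O(N)$, with the following property. For all $s,t$, one can find a walk from $\pi(s)$ to $\pi(t)$ in $(V,H)$ whose length and number of steps are both $O(d(s,t)+\log^{10}N)$.*

*Proof.* Regard each edge as a segment, and let $\mathrm{vol}(v,r)$ be the total length of the set of points within distance $r$ of $v$. If the whole graph has length below 1, take $\pi$ constant and $H$ empty. Otherwise $\mathrm{vol}(v,1)\ge1$ for all $v$.

*Levels.* Put $a_j=2^{\lceil(3/2)^j\rceil-1}$. Let $J$ be the largest index with $a_J\le N$, and let $\mu=\lceil4\log(J+2)\rceil$. Define
$$q_j=\begin{cases}2^j&j<\mu,\\1&j\ge\mu,\end{cases}\qquad r_0=1,\qquad r_{j+1}=40q_jr_j.$$
We have $r_{J+1}\le40^{J+1}2^{\mu^2}$, $(3/2)^J\le1+\log N$, $40<(3/2)^{9.5}$ and $a_\mu\ge2^{(J+2)^2-1}$. Hence
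$$r_{J+1}=O(\log^{10}N),\qquad(J+1)\,r_{J+1}=O(a_\mu).\tag{2.1}$$

The *level* $\lambda(v)$ is the largest $j$ such that $\mathrm{vol}(v,r_i)\ge a_i$ for all $i\le j$. Thus $0\le\lambda(v)\le J$. Let $C_j$ be a maximal set of nodes of level at least $j$ with pairwise distances greater than $2r_j$. Their balls of radius $r_j$ are disjoint, so $|C_j|\le N/a_j$. Every node of level at least $j$ is within distance $2r_j$ of $C_j$.

Let $\mathrm{near}_j(v)$ be a fixed nearest node of $C_j$. Put $\pi(v)=\pi_0(v)=\mathrm{near}_0(v)$, and $\pi_{j+1}(v)=\mathrm{near}_{j+1}(\pi_j(v))$ for $j<\lambda(v)$. Then $d(v,\pi_j(v))\le3r_j$ by induction, because $d(\pi_j(v),\pi_{j+1}(v))\le3r_j+2r_{j+1}$.

*The pairs.* The set $H$ consists of the following pairs.

- (a) $\pi(u)\pi(v)$, for each edge $uv$ longer than 1.
- (b) $\pi_j(v)\pi_{j+1}(v)$, for each $v$ and $j<\lambda(v)$.
- (c) For each $v$, with $j=\lambda(v)$, all pairs of nodes of $C_j$ within distance $r_{j+1}/4$ of $v$.
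- (d) For each $z\in C_\mu$ and $\mu<j\le J$, the pair of $z$ and $\mathrm{near}_j(z)$, if it exists and has length at most $r_{J+1}$.

The pairs (a) have total length at most $5N$. The pairs (d) have total length $O(N)$ by (2.1). A node of $C_j$ starts at most one pair (b), of length at most $3r_{j+1}$.

Suppose that $z\in C_j$ is in a pair (c) created by a node $v$ of level $j$. All partners of $z$ in pairs (c) of level $j$ are within distance $r_{j+1}/2$ of $z$. Their balls of radius $r_j$ therefore lie in the ball of radius $r_{j+1}$ around $v$, whose volume is below $a_{j+1}$. So there are at most $a_{j+1}/a_j$ partners.

The pairs (b) and (c) thus have total length $O(N\sum_jr_{j+1}a_{j+1}/a_j^2)$. The sum is bounded by an absolute constant, since $r_{j+1}\le40^{j+1}2^{j^2}$ and $a_{j+1}/a_j^2\le4a_j^{-1/2}$.

*The walk.* Cut a shortest $s$–$t$ path into consecutive blocks of nodes, as follows. If a block starts at $v$, put $j=\lambda(v)$ and $i=\min(j,\mu)$, and call $j$ the level of the block. The block ends at the last node $w$ of the path with $d(v,w)\le q_jr_j$ and $\lambda(w)\ge i$. The next block starts at the successor of $w$.

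Let $z=\mathrm{near}_j(\pi_i(w))$, which equals $\pi_i(w)$ when $j\le\mu$. We have $d(v,\pi_i(w))\le(q_j+3)r_j$, and so $d(\pi_i(w),z)\le(q_j+5)r_j$. Hence $d(v,z)\le10q_jr_j=r_{j+1}/4$. After immediate repetitions are deleted,
$$\pi_0(v),\dots,\pi_j(v),\;z,\;\pi_i(w),\dots,\pi_0(w)$$
is therefore a walk in $(V,H)$. It has length at most $d(v,w)+O(r_j)$ and at most $2j+2=O(r_j)$ steps.

Next consider the edge $uv$ that enters this block. If it is longer than 1, use its pair (a), which is at most five times as long. Otherwise let $k=\min(\lambda(u),\lambda(v))\le j$. Both $\pi_k(u)$ and $\pi_k(v)$ are within distance $3r_k+1$ of the endpoint of level $k$, so they coincide or form a pair (c). We can thus go from $\pi(u)$ to $\pi(v)$ with length and number of steps $O(r_j)$.

It remains to sum $r_j$ over the blocks. For $j<\mu$, two blocks of level $j$ start more than $2^jr_j$ apart. These blocks contribute at most $\sum_{j\le J}(r_j+2^{-j}d(s,t))$. After a block of level $j\ge\mu$, the next block of level at least $\mu$ starts more than $r_j$ further on. These blocks contribute at most $d(s,t)+r_J$. Now (2.1) gives the lemma. $\square$

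A *layout* is an indexed family of connected subgraphs, called *channels*, together with a *route* $R_i$ for each commodity. The route is a set of channels whose union contains an $s_i$–$t_i$ path. Given a demand vector $x$, the *width* of channel $b$ and the *reservation* on edge $e$ are
$$u_b=1+\sum_{i:\,b\in R_i}x_i,\qquad u(e)=\sum_{b\ni e}u_b.$$
Each channel therefore has room for its mean load and for one further whole demand.

**LEMMA 2.2.** *There is an absolute constant $C\ge1$ with the following property. Let $c\ge1$, let $x\in[0,1]^I$ be feasible, and put $h=\lceil\log^{10}n\rceil$. One can compute in polynomial time a list of layouts such that $\sum_ix_i|R_i|\le Ch|x|$ in each of them, and the average of $u(e)$ over the list is at most $Cc(e)$ for every $e$.*

*Proof.* If $|x|\le1$, use $G$ as the only channel. So assume $|x|>1$. We first construct, for any positive lengths $\ell$, one layout with
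$$\sum_ix_i|R_i|\le C_0h|x|,\qquad\sum_e\ell(e)u(e)\le C_0\sum_e\ell(e)c(e),\tag{2.2}$$
where $C_0$ is an absolute constant.

Scale $\ell$ to have weight $N=h|x|$. The total length is then at most $N$, and feasibility gives $\sum_ix_id(s_i,t_i)\le N$. Apply Lemma 2.1, noting that $\log^{10}N=O(h)$.

Walk around a spanning tree and list the $2|I|$ terminals in order of first visit. Give both terminals of commodity $i$ mass $x_i$. Cut the list into groups, closing a group as soon as its mass reaches 1. There are at most $3|x|$ groups, each of mass at most 2. The portions of the walk that the groups span have total length at most $2N$.

For a group $g$ with first node $z_g$, form a channel from its portion of the walk and a shortest path from $z_g$ to $\pi(z_g)$. These channels have width at most 3 and total length $O(N)$. For each pair in $H$, form a channel from a shortest path.

If the terminals of $i$ lie in groups $g(i)$ and $g'(i)$, let $R_i$ consist of these two group channels and the walk that Lemma 2.1 gives for $z_{g(i)}$ and $z_{g'(i)}$. By the triangle inequality,
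$$\sum_ix_i\,d(z_{g(i)},z_{g'(i)})\le N+2\cdot2N.$$
So the $x$-weighted sums of the lengths and of the step counts of these walks are $O(N+h|x|)=O(N)$. Since $H$ has total length $O(N)$, both parts of (2.2) follow.

Such a layout has at most $4n^2$ channels, each of width at most $2n^2$. Hence $u(e)\le\omega:=8n^4$. For $t=1,\dots,T=\lceil\omega\ln n^2\rceil$, construct a layout with reservations $u^t$ from the lengths $w_t(e)/c(e)$, where
$$w_t(e)=\prod_{t'<t}\Big(1+\frac{u^{t'}(e)}{\omega c(e)}\Big).$$
By (2.2), $\sum_ew_t(e)$ grows by a factor of at most $1+C_0/\omega$ per round. It ends below $\exp((C_0+1)T/\omega)$. Since $1+y\ge2^y$ on $[0,1]$, the average of $u^t(e)/c(e)$ is at most $(C_0+1)/\ln2$. $\square$

*Proof of Theorem 2.1.* Compute a feasible $x\le\mathbf ED$ with $|x|=\mathrm{OPT}(\mathbf ED)$, and apply Lemma 2.2. In each layout fix a simple $s_i$–$t_i$ path inside the union of $R_i$. Let $f_i$ be the average of these paths over the list. Then $\sum_ix_if_i(e)\le Cc(e)$.

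Put $Y_i=D_ix_i/\mathbf ED_i$, with $Y_i=0$ if $\mathbf ED_i=0$. These variables are independent, lie in $[0,D_i]$, and have means $x_i$. Let $L=\lceil\log n\rceil$, and let $K\ge6$ be chosen below.

When $i$ arrives, let $S$ consist of $i$ and all earlier commodities, admitted or not. A layout is *bad for $i$* if some channel $b\in R_i$ has $\sum_{j\in S:\,b\in R_j}Y_j>(K+1)u_b$. We admit the amount $Y_i$ if both of the following tests pass, and otherwise we admit nothing.

- (T1) At most a $1/L$ fraction of the layouts is bad for $i$.
- (T2) Every edge $e$ satisfies $\sum_{j\in S}Y_j\min(f_j(e),1/L)\le7Cc(e)$.

*Congestion.* Fix a layout and a channel $b$. Consider the commodities that use $b$ and for which this layout was not bad. Their amounts sum to at most $(K+1)u_b$, as one sees at the arrival of the last of them. Averaging over layouts, flow of this kind loads $e$ by at most $(K+1)Cc(e)$.

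By (T1), the remaining flow of an admitted commodity $j$ on $e$ is at most $Y_j\min(f_j(e),1/L)$. By (T2) at the last admission, these terms sum to at most $7Cc(e)$. The congestion is thus at most $(K+8)C$.

*Throughput.* Both tests become harder as $S$ grows. Whatever the order, it therefore suffices to bound their failure probabilities for $S=I$. Condition on $Y_i$.

A channel $b$ makes its layout bad only if the other commodities contribute more than $Ku_b$. By (1.2) this has probability at most $(3/K)^K$. Let $h_i$ be the average of $|R_i|$ over the layouts. By Markov's inequality, (T1) fails with probability at most $Lh_i(3/K)^K$.

Test (T2) fails at $e$ only if the other commodities contribute more than $6Cc(e)$. By (1.2) this has probability at most $2^{-6L}\le n^{-6}$.

The expected sum of the refused $Y_i$ is therefore at most
$$\big(CLh(3/K)^K+n^{-4}\big)|x|.$$
This is at most $|x|/\log n$ for some $K=O(\log\log n/\log\log\log n)$. $\square$

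Let $\mathrm{OPT}^*(D)$ be the maximum throughput when commodity $i$ may use only edges of capacity at least $D_i$. It is at least the optimum for routing whole demands on single paths.

**COROLLARY 2.1.** *For arbitrary capacities and independent demands, there is a demand-dependent oblivious routing scheme with $\mathbf E\,\mathrm{Thr}_f(D)=\Omega(\log\log\log n/\log\log n)\cdot\mathbf E\,\mathrm{OPT}^*(D)$.*

*Proof.* A demand has class $j\in\mathbb Z$ if it lies in $(2^{j-1},2^j]$. Let $\phi_j(e)$ be the expected flow of class $j$ on $e$ in the restricted optimum. It is supported on $E_j=\{e:c(e)>2^{j-1}\}$. Give each $e\in E_j$ the capacity $c_j(e)=\phi_j(e)+2^j$. Then $\sum_jc_j(e)\le5c(e)$.

The expected amounts that the optimum delivers in class $j$ are feasible for $c_j$, and they are dominated by the mean demands of that class. Apply Theorem 2.1, in units of $2^j$, to each class in each component of $(V,E_j)$. Then divide all admitted amounts by 5. $\square$

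## 3 A matching lower bound

Fix a large integer $K$, and put $p=K^{-2}$, $g=K^3$ and $r=Kp^{-(K-1)}$.

For primes $p_1,p_2\equiv1\pmod4$ with $p_2>p_1^8$, Lubotzky, Phillips and Sarnak [15] construct a connected $(p_1+1)$-regular graph on at most $p_2^3$ nodes. Its girth is at least $2\log_{p_1}p_2$, and its second largest eigenvalue is at most $2\sqrt{p_1}$. Choose $p_1\in[K^6,2K^6]$ and $p_2\in[p_1^g,2p_1^g]$. Call the resulting graph $X$ and its degree $\Delta$. It has girth greater than $g$, and $\log|V(X)|=O(K^3\log K)$.

Take an $(r,K|E(X)|,4rg)$-graph $\mathcal B$. Its left nodes are the commodities. Its right nodes are disjoint copies of $X$, called *gadgets*. Each gadget distributes its neighbours in $\mathcal B$ among its edges, $K$ to an edge. Commodity $i$ thereby receives edges $u_1v_1,\dots,u_rv_r$ in distinct gadgets.

Add new nodes $s_i,t_i$ and *connector* edges $s_iu_1,v_1u_2,\dots,v_rt_i$. The resulting $s_i$–$t_i$ path is the *track* of $i$. All edges of this graph $G$ have capacity 6. Each commodity is independently *active*, with demand 1, with probability $p$, and otherwise has demand 0. Since $\log n\le K^{O(K)}$, we have $K=\Omega(\log\log n/\log\log\log n)$.

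**THEOREM 3.1.** *For this graph and these demands, every oblivious routing scheme satisfies*
$$\mathbf E\,\widehat{\mathrm{Thr}}_f(D)=O\Big(\frac{\log\log\log n}{\log\log n}\Big)\cdot\mathbf E\,\mathrm{OPT}(D).$$

The theorem follows from the next two lemmas.

**LEMMA 3.1.** *Every scheme has $\mathbf E\,\widehat{\mathrm{Thr}}_f(D)=O(p|I|/K)$.*

*Proof.* A gadget edge is an *obstacle* if all its $K$ commodities are active. Give every edge length $2/(rg)$, and add $8/K$ on obstacles. There are at most $3r|I|$ edges, of which $r|I|/K$ lie in gadgets. The expected weight is therefore
$$O\big(|I|/g+r|I|p^K/K^2\big)=O(p|I|/K).$$

Fix a simple $s_i$–$t_i$ path $P$ with fewer than $rg/2$ edges. All other paths have length at least 1. Contract the gadgets. A cycle in the contracted graph that uses connectors of more than one commodity gives a non-backtracking closed walk in $\mathcal B$ that is at most twice as long. So the contracted graph has girth greater than $2rg$.

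The image of $P$ is a trail, and its union with the image of the track is a forest. Hence the two images coincide. In the $j$th gadget, $P$ thus runs from $u_j$ to $v_j$, using either the edge $u_jv_j$ or at least $g$ edges. It follows that $P$ contains at least $r/2$ of the edges $u_jv_j$.

No other commodity shares two gadgets with $i$. Given $D_i=1$, these edges are therefore obstacles independently, each with probability $p^{K-1}$. The expected number of obstacles among them is at least $K/2$, so $\ell(P)<1$ with probability $2^{-\Omega(K)}$. Now take expectations in (1.1). $\square$

**LEMMA 3.2.** $\mathbf E\,\mathrm{OPT}(D)\ge p|I|/2$.

*Proof.* We use a standard estimate for electrical flows in expanders (cf. [14]). Let $W$ be the lazy random walk matrix of $X$. Its eigenvalues on the orthogonal complement of the constants lie in $[0,3/4]$. For $e=uv$ put $\chi_e=\mathbf 1_u-\mathbf 1_v$. The unit electrical flow from $u$ to $v$ has value
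$$\psi_e(e')=\frac1{2\Delta}\sum_{t\ge0}\chi_e^{\mathsf T}W^t\chi_{e'}$$
on $e'$. Hence $|\psi_e(e')|\le4/\Delta$. Since $\|W^t\chi_{e'}\|_1\le\min\big(2,\sqrt{2|V(X)|}\,(3/4)^t\big)$, we also have
$$\sum_e|\psi_e(e')|\le\frac12\sum_t\|W^t\chi_{e'}\|_1=O(K^3\log K).$$

Send each active commodity along its track. Wherever a gadget edge $e$ has six or more active commodities, let them use $\psi_e$ in its place. This happens with probability at most $(Kp)^6=K^{-6}$, independently for the edges of one gadget.

The direct load on an edge is at most 5. The rerouted load is a sum of independent terms, each at most $4K^{-5}$, with mean $O(K^{-2}\log K)\le1/6$. By (1.2) it exceeds 1 with probability at most $2^{-K^5/4}$. So a gadget contains an overloaded edge with probability at most $2^{-K^4}$.

Discard all commodities that meet such a gadget. The expected loss is at most $r|I|2^{-K^4}=o(p|I|)$. $\square$

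**REMARK 3.1.** Theorem 2.1 has no analogue for congestion. Take one copy of $X$, with $K$ commodities across each edge, attached by pendant nodes and active with probability $p$. By the preceding proof, the optimal congestion is $O(1)$ with probability $1-o(1)$.

Call a commodity *direct* if the scheme puts at least half of it on its own edge. Suppose that at least half of the edges have $K/2$ or more direct commodities. Since $|E(X)|p^K\to\infty$, one of these edges is an obstacle with probability $1-o(1)$, and its load is at least $K/4$. Otherwise a quarter of the commodities send half of their flow over at least $g$ edges. The average load in $X$ is then $\Omega(pKg)=\Omega(K^2)$ with probability $1-o(1)$. In both cases the congestion ratio is $\Omega(K)=(\log n)^{\Omega(1)}$.

## 4 The adversarial case

Fix a large integer $T$, and put $r=\lceil8\ln T\rceil$, $M=rT$ and $\Delta=2^rM^2T$. Let $Y$ be a connected $\Delta$-regular graph of girth greater than $T$ on $\Delta^{O(T)}=2^{O(M)}$ nodes.

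Form the Cartesian product of the cube $\{0,1\}^M$ with $Y$. Its *cube edges* have capacity $6\Delta/T$. For each $e=yy'\in E(Y)$ and $z\in\{0,1\}^M$, the *cross edge* $(z,e)$ joins $(z,y)$ to $(z,y')$ and has capacity 1. Attach $2^r$ leaves to every node by edges of capacity $\Delta$. Each cross edge has $2^r$ commodities, which join corresponding leaves of its endpoints. The graph has $n=2^{O(M)}$ nodes, so $T=\Omega(\log n/\log\log n)$.

**THEOREM 4.1.** *For every oblivious routing scheme on this graph there is a feasible $D\in\{0,1\}^I$ with $\widehat{\mathrm{Thr}}_f(D)=O(\log\log n/\log n)\cdot|D|$.*

*Proof.* Independently for each $e\in E(Y)$, choose a uniform $r$-set $Q_e$ of coordinates and a uniform point $a_e$ of the cube. Give demand 1 to all commodities of $(z,e)$ whenever $z$ agrees with $a_e$ on $Q_e$. Then $|D|=2^M|E(Y)|$.

*Feasibility.* Send the $2^r$ units of $(z,e)$ to the $2^r$ points $z'$ that agree with $z$ outside $Q_e$, flipping bits in increasing order. Cross at $(z',e)$, and return along the same cube path. Every cross edge then carries exactly one unit.

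Fix a cube edge over an endpoint of $e$. The commodities of $e$ load it by at most $2^r$, and only if its direction is in $Q_e$. Given this event, the expected load is 1 by translation symmetry. The total expected load is thus $\Delta r/M=\Delta/T$. By (1.2) the capacity is exceeded with probability at most $2^{-6M^2}$. So $D$ is feasible with probability $1-o(1)$.

*Throughput.* Give leaf edges length 0, cube edges length $100/M$ and cross edges length $1/T$. *Mark* $(z',e)$ if $z'$ differs from $a_e$ in at most $r/4$ coordinates of $Q_e$, and add 1 to the length of marked edges. By Hoeffding's inequality, at most a fraction $\exp(-r/8)\le1/T$ of the cross edges is marked. The weight is at most $602|D|/T$.

Fix a path $P$ for a commodity of $(z,e)$. It can have length below 1 only if it has fewer than $T$ cross edges and fewer than $M/100$ cube edges. By the girth of $Y$, it then contains an edge $(z',e)$ with $z'$ at Hamming distance less than $M/100$ from $z$.

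Given that the commodity is active, $Q_e$ is still uniform. The edge $(z',e)$ is unmarked only if $Q_e$ contains more than $r/4$ of the coordinates in which $z$ and $z'$ differ. This has probability at most $2^r100^{-r/4}\le\exp(-r/8)\le1/T$.

By (1.1), $\mathbf E\,\widehat{\mathrm{Thr}}_f(D)=O(|D|/T)$. Markov's inequality now gives a feasible $D$ with the stated bound. $\square$

**REMARK 4.1.** The formal definition in [13, Section 5] requires only that the delivered flows satisfy $f'_i\le D_if_i$ edge by edge. Some restriction on $f$ is then needed, since adding large circulations would make this condition empty.

Suppose that $\sum_{e'}f_i(e')\le\log^An$ for a constant $A$, and take $r=\lceil8(2A+1)\ln T\rceil$. Decompose $f'_i$ into paths. Those of length below 1 use an unmarked edge $(z',e)$ with $z'$ within distance $M/100$ of $z$. Given $D_i=1$, the expected value of $f_i$ summed over such edges is at most $\exp(-r/8)\log^An\le1/T$. So Theorem 4.1 holds for these schemes under the edge-by-edge definition as well.

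## 5 The case of large independent demands

**THEOREM 5.1.** *There are arbitrarily large graphs with independent two-valued demands, violating the no-bottleneck assumption, on which every oblivious routing scheme satisfies $\mathbf E\,\widehat{\mathrm{Thr}}_f(D)=O(\log^{-1/35}n)\cdot\mathbf E\,\mathrm{OPT}(D)$.*

We use the following gadget, which is constructed in the appendix. Let $K$ be a large integer, and put $N=K^{15}$ and $p=1/(4K^5)$. Let $A\subseteq\{1,\dots,N\}$ contain each element independently with probability $p$.

**LEMMA 5.1.** *There are a capacitated graph $Z$ with $\log|V(Z)|=O(K^{16}\log K)$, disjoint node sets $U_1,V_1,\dots,U_N,V_N$ of a common size $M$, and a number $\alpha>0$ with the following properties.*

1. *If $|A|\le2pN$, then $Z$ can carry simultaneously, for all $j\in A$, a flow that takes $\alpha$ units from each node of $U_j$ and delivers $\alpha$ units to each node of $V_j$.*
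2. *There are lengths $\ell_A$ of expected weight $O(pN\alpha M/K)$ such that every fixed simple $U_j$–$V_j$ path $P$ has $\Pr[\ell_A(P)<1\mid j\in A]=O(1/K)$.*

*Proof of Theorem 5.1.* Put $g=K/p$ and $S=2g$. Split the edges of a $(2M,2M,S)$-graph, with $\nu$ nodes on each side, into two $M$-regular graphs. Arrange $S$ layers that alternate between copies of the two sides, and join consecutive layers alternately by these two graphs. The layered graph maps locally injectively to the original one, so its girth exceeds $S$.

Join a source to each node of the first layer by $M$ internally disjoint paths of $S$ edges. Join a sink to the last layer in the same way. The resulting graph $\Theta$ has girth at least $S$ and at most $3S\nu M$ edges.

Take an $(S\nu,N,4gS)$-graph $\mathcal B$. Each left node is a commodity with its own copy of $\Theta$, whose edges we call connectors and give capacity $\alpha$. Each right node is a copy of $Z$. An edge of $\mathcal B$ matches one layer node of the commodity with one index $j$ of the gadget. Replace that layer node by the gadget, attaching its $M$ backward connectors bijectively to $U_j$ and its $M$ forward connectors bijectively to $V_j$.

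Each commodity independently has demand $\alpha M\nu$ with probability $p$, and otherwise demand 0. The indices of the active commodities form the set $A$ of each gadget. We have $\log\nu=O(K^{22}\log K)$ and $\log n=O(K^{34}\log K)$. It therefore suffices to prove a ratio of $\Omega(K)$.

*The optimum.* Send $\alpha$ units forward on every connector of every active commodity. Use property 1 in gadgets with $|A|\le2pN$, and route arbitrarily in the others. Then discard all flow paths that meet a gadget of the second kind.

There are $|I|S\nu/N$ gadgets. Each is of the second kind with probability at most $\exp(-pN/3)$, and then costs at most $N\alpha M$. Hence $\mathbf E\,\mathrm{OPT}(D)=(1-o(1))\mathbf E|D|$.

*The scheme.* Give connectors length $1/(gS)$, and use the lengths $(4/S)\ell_A$ in each gadget. The expected weight is $O(\mathbf E|D|/K)$.

Fix a simple $s_i$–$t_i$ path with fewer than $gS$ connectors, and contract the gadgets. The path becomes a trail. An *excursion* is a maximal part of the trail that consists of connectors of other commodities. By the girth of $\mathcal B$, an excursion ends at the gadget where it started, so it contains a cycle. By the girths of $\Theta$ and $\mathcal B$, this cycle has at least $S$ edges. There are thus fewer than $g$ excursions.

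Deleting them leaves a source–sink trail in the copy of $\Theta$ that belongs to $i$. For each layer, consider the visit at which this trail first leaves the layer by a forward connector. That visit began with a backward connector. At least $S-g=S/2$ of these visits contain no excursion, and each of those is a $U_j$–$V_j$ path inside a gadget.

Condition on $i$ being active. By property 2 and Markov's inequality, at least $S/4$ of these paths have $\ell_A$-length at least 1, except with probability $O(1/K)$. The whole path then has length at least 1. Now (1.1) gives $\mathbf E\,\widehat{\mathrm{Thr}}_f(D)=O(\mathbf E|D|/K)$. $\square$

## 6 Open problems

For independent demands of unrestricted size, the throughput ratio lies between $\Omega(\log^{1/35}n)$ and $O(\log n)$, and we do not know the right exponent. For adversarial demands with path dropping, a gap of $\log\log n$ remains. It is also open whether Theorem 4.1 holds under the edge-by-edge definition for acyclic flows of unrestricted length.

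## A Appendix

*Proof of Lemma 5.1.* Put $k=K^5$, so that $N=k^3$ and $p=1/(4k)$. Let
$$w=N^{12},\qquad\alpha=\frac{wk}{4N},\qquad\theta=\binom{k-1}Kp^K(1-p)^{k-1-K},\qquad\rho=2\lceil K/\theta\rceil.$$
Then $4^K\le\rho\le K^{O(K)}$.

*The graph.* The node set is $Q=\{0,\dots,2\rho\}^N$. The sets $U_j$ and $V_j$ consist of the points with $x_j=0$ and $x_j=2\rho$, respectively, whose other coordinates lie in $[1,2\rho-1]$. Thus $M=(2\rho-1)^{N-1}$, $|Q|\le3\rho M$ and $pN\alpha M=wM/16$. All grid edges are present, with capacity $N^9$.

A *diagonal* joins two points of $Q$ whose difference $\sigma\in\{0,\pm1\}^N$ has support of size $k$. This support is its *type*. There are $\Sigma=2^k\binom Nk$ such vectors $\sigma$. Keep each diagonal independently with probability $q=w/\Sigma$, and give it capacity 1. With probability at least $1/2$, at most $w|Q|$ diagonals are kept. We fix an outcome in which this holds, together with two events of probability $1-o(1)$ described below.

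*Property 1.* Let $|A|\le2pN$ and $j\in A$. We first define an ideal flow that may use all diagonals. From each node of $U_j$, advance $\alpha$ units in steps $x\to x+2\mathbf e_j$. Split each step evenly over the paths $x,\;x+\sigma,\;x+2\mathbf e_j$, where $\sigma_j=1$ and the support of $\sigma$ meets $A$ only in $j$.

The number of these $\sigma$ is at least $(1-2pk)\Sigma k/(2N)=\Sigma k/(4N)$. So each diagonal $\delta$ carries an amount $\phi_\delta\le q$, and it is used by at most one $j\in A$.

Let $\xi_\delta$ indicate that $\delta$ is kept. Send $\phi_\delta\xi_\delta/q\le1$ over $\delta$. Send the signed remainder $\phi_\delta(1-\xi_\delta/q)$ along the grid path between its ends that changes coordinates in increasing order. This preserves all supplies and demands.

A given grid edge lies on at most $\Sigma$ of these paths. The net flow of $j$ on it is thus a sum of independent mean-zero terms, each bounded by 1, with total variance at most $w$. By Bernstein's inequality, its absolute value exceeds $w^{2/3}=N^8$ with probability at most $2\exp(-N^4/3)$. There are only $\exp(O(N\log\rho))$ choices of $A$, $j$ and the grid edge. So property 1 holds with probability $1-o(1)$.

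*Short paths have many different types.* A diagonal on a path is a *repeat* if its type shares more than $K^2$ elements with the type of an earlier diagonal. Consider simple paths with at most $2K\rho$ edges. At each step the expected number of continuations is at most $w+2N\le2w$. The fraction of vectors $\sigma$ that would give a repeat is at most
$$2K\rho\binom k{K^2}(k/N)^{K^2}\le2K\rho\,k^{-K^2}.$$
The expected number of such paths with at least $\rho/2$ repeats is therefore at most
$$|Q|\cdot2K\rho\cdot(4w)^{2K\rho}\big(2K\rho\,k^{-K^2}\big)^{\rho/2}=o(1).$$
So with probability $1-o(1)$ there is none.

*Property 2.* A kept diagonal is an *obstacle* if its type contains exactly $K+1$ elements of $A$. This has probability $\theta kp/(K+1)\le\theta/(4K)$. Given that a specified element of the type is in $A$, the probability is $\theta$.

Give grid edges length $1/\rho$ and diagonals length $1/(K\rho)$, and add $4/(\rho\theta)$ on obstacles. The expected weight is at most
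$$\frac{|Q|}\rho\Big(N^{10}+\frac{2w}K\Big)=O(wM/K),$$
as required.

A simple $U_j$–$V_j$ path can have length below 1 only if it has fewer than $\rho$ grid edges and fewer than $K\rho$ diagonals. Such a path has more than $\rho$ diagonals whose types contain $j$. Select $\rho/2$ of them that are not repeats. Condition on $j\in A$, and let $B$ count the obstacles among them. Then $\mathbf EB=\rho\theta/2\ge K$.

Consider two selected types. Suppose that they share $o\le K^2$ elements besides $j$, of which $t$ lie in $A$. Given $t\le K$, the two diagonals are obstacles independently, each with probability
$$\binom{k-1-o}{K-t}p^{K-t}(1-p)^{k-1-o-K+t}\le\theta\Big(\frac K{(k-K)p}\Big)^t(1-p)^{-o}\le\theta(8K)^t(1-p)^{-o}.$$
For $t>K$ neither is an obstacle. Averaging over $t$, both are obstacles with probability at most
$$\theta^2(1-p)^{-2o}(1+64K^2p)^o=\theta^2\big(1+O(1/K)\big).$$
Hence $\operatorname{Var}B=O((\mathbf EB)^2/K)$. By Chebyshev's inequality, $B\ge\rho\theta/4$ except with probability $O(1/K)$, and then the path has length at least 1. $\square$
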